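# ON BOUNDED HYPERBOLOIDS AND THE LOCAL CLOSED CONVEX CONE IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X\neq\{0\}$ be a real Banach space. For a program with an abstract constraint $x\in A$, the multiplier rule of Tagawa [16, Theorem 3.3] is an inequality on the *local closed convex cone*

$$P(A,\bar x)=\bigcap_{N}\overline{\operatorname{cone}}\,\bigl(\operatorname{co}(A\cap N)-\bar x\bigr),$$

where $N$ runs over the neighborhoods of $\bar x$. If this cone is the whole space, it keeps no trace of the constraint. We study the following question:

> **(Q)** For which $X$ does every non-empty closed bounded set $A\subset X$ contain a point $\bar x$ with $P(A,\bar x)\ne X$?

Equivalently, we ask for a nonzero linear functional with a *local* maximum on $A$. For convex $A$ one always exists, by the Bishop–Phelps theorem [3]. For the smaller pseudotangent cone of Guignard [11], the required point exists in every separable space, by the smooth variational principle [5].

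The answer to (Q) is: exactly for the spaces with the Radon–Nikodým property (RNP). When this property fails, a nonconvexity of rank one is already enough. Given any nonzero $f\in X^*$, we construct an equivalent norm for which the bounded "hyperboloids"

$$A_\varepsilon=\{x\in X\mid \|x\|^2-\varepsilon f(x)^2\le 1\},\qquad 0<\varepsilon\|f\|^2<1, \tag{1.1}$$

satisfy $P(A_\varepsilon,x)=X$ at every one of their points. These sets are weakly closed, their sections by the hyperplanes $f=t$ are convex, and they tend to the unit ball as $\varepsilon\to0$. If $X$ is also separable, such norms are dense among all equivalent norms.

Section 2 introduces $f$-ruled sets and collects the facts on slices which we need. Section 3 contains the main results. Theorem 3.1 constructs the norm, Theorem 3.2 proves density in separable spaces, Theorem 3.3 computes the cones of $A_\varepsilon$, and Theorem 3.4 answers (Q).

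Section 4 gives two applications. The first is a local converse of Stegall's variational principle, for the single function $f^2$. The second is a norm, on any space without the RNP, for which each line parallel to $f$ contains at most countably many norm attaining functionals. Section 5 gives examples and compares our results with those of Huff and Morris [12], Bourgain [6], [7], and Aliaga et al. [1], on whose methods we build.

## 2. Notations and preliminaries.

The closed unit ball of $X$ is denoted by $U$. For a bounded set $D\subset X$, its weak\* closure in $X^{**}$ is denoted by $\tilde D$. If $D$ is non-empty, bounded and convex, the separation theorem gives

$$\operatorname{dist}(x,\tilde D)=\operatorname{dist}(x,D)\qquad\text{for all }x\in X. \tag{2.1}$$

Throughout, $f\in X^*$ is a nonzero functional, $v\in X$ is any vector with $f(v)=1$, and

$$Qu=u-f(u)v\qquad (u\in X^{**}).$$

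The map $Q$ is weak\* continuous, and $f\circ Q=0$.

DEFINITION 2.1. (Varaiya [17], Tagawa [16]). Let $\bar x\in A$. The *local closed cone* $LC(A,\bar x)$ is the closed cone formed by all limits of sequences $\lambda_n(x_n-\bar x)$ with $\lambda_n>0$, $x_n\in A$ and $x_n\to\bar x$. The set $A$ is *pseudoconvex* at $\bar x$ if $A-\bar x\subset P(A,\bar x)$.

LEMMA 2.1. *If $x^*\in X^*$ has a local maximum on $A$ at $\bar x$, then $x^*\le0$ on $P(A,\bar x)$. Moreover, $P(A,\bar x)\ne X$ if and only if some nonzero $x^*$ has such a local maximum.*

PROOF. The first assertion follows from the definition. If $P(A,\bar x)\neq X$, one of the closed convex cones in the defining intersection is proper. Some nonzero functional is then nonpositive on that cone. ∎

DEFINITION 2.2. A *slice* of a non-empty bounded convex set $C$ is a set

$$S(g,a)=\{x\in C\mid g(x)>\sup\nolimits_C g-a\},\qquad g\in X^*,\ a>0.$$

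We allow $g=0$. For $r>0$, we call $C$ *$r$-thick* if it is non-empty, separable, closed, bounded and convex, and all its slices have diameter at least $3r$.

We use two known theorems on the RNP; see [8].

**(A)** A Banach space, or a closed bounded convex set, fails the RNP if and only if it contains an $r$-thick set for some $r>0$.

**(B)** (Stegall [15]). Let $A$ be a non-empty closed subset of a closed bounded convex set with the RNP, and let $\varphi:A\to\mathbb R$ be continuous and bounded above. Then the set of $x^*\in X^*$ for which $\varphi+x^*$ attains its maximum over $A$ at exactly one point is residual in $X^*$.

DEFINITION 2.3. Let $D\subset X$ be non-empty, closed, bounded and convex. A point $u\in\tilde D$ is *split* in $D$ if there is $z\in X^{**}$ with

$$u\pm z\in\tilde D,\qquad f(z)\ne0.$$

The set $D$ is *$f$-ruled* if every point of $D$ is split in $D$.

Translates and nonzero multiples of an $f$-ruled set are again $f$-ruled.

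LEMMA 2.2. *If $x\in D$ is split in $D$, there are $m_k,z_k\in X$ and $\zeta\neq0$ such that*

$$m_k\pm z_k\in D,\qquad \|m_k-x\|\to0,\qquad f(z_k)\to\zeta .$$

PROOF. Take $z$ as in Definition 2.3 and put $\zeta=f(z)$. Approximating $x+z$ and $x-z$ in the weak\* topology by points of $D$, we see that $(x,\zeta)$ lies in the weak closure of

$$\Bigl\{\Bigl(\tfrac{a+b}2,\ f\bigl(\tfrac{a-b}2\bigr)\Bigr)\ \Big|\ a,b\in D\Bigr\}\subset X\times\mathbb R .$$

This set is convex, so $(x,\zeta)$ lies in its norm closure. ∎

LEMMA 2.3. *Suppose that $\tilde D=\operatorname{co}(W_1\cup\dots\cup W_p)$, where the $W_i$ are convex and the sets $f(W_i)$ are pairwise disjoint. Then a point of $\tilde D$ which is not split in $D$ belongs to one of the $W_i$.*

PROOF. Write the point as a convex combination $\sum\lambda_iw_i$ with $w_i\in W_i$. If two different weights $\lambda_i,\lambda_j$ are positive, the point is split by $z=\min(\lambda_i,\lambda_j)(w_i-w_j)$. ∎

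The next two lemmas are variants of standard arguments on slices; cf. [7], [8]. In both, $C$ is $r$-thick, $M=\operatorname{diam}C$, and $S=S(g,a)$ is a slice of $C$.

LEMMA 2.4. *Let $E\subset C$ be non-empty and convex, with $C=\overline{\operatorname{co}}(E\cup(C\setminus S))$. If $0<\theta\le1$ and $y\in S(g,\theta a)$, then $\operatorname{dist}(y,E)\le\theta M$.*

PROOF. This is clear if $S=C$. Otherwise, since $C\setminus S$ is convex, $y$ is the limit of points $y_k=(1-\lambda_k)e_k+\lambda_kw_k$ with $e_k\in E$, $w_k\in C\setminus S$ and $0\le\lambda_k\le1$. We have $g(y_k)\le\sup_Cg-\lambda_ka$. Hence $\lambda_k<\theta$ for large $k$, and then $\|y_k-e_k\|\le\theta M$. ∎

LEMMA 2.5. *Let $c\in C$.*

(i) *$S$ contains a slice whose distance from $c$ is at least $r$.*

(ii) *Let $0<\theta,\theta'\le1$ and $y\in S(g,\theta a)$. There are finitely many slices $S(g_i,a_i)\subset S$, each at distance at least $r$ from $c$, and points $y_i\in S(g_i,\theta'a_i)$, such that*

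$$\operatorname{dist}(y,\operatorname{co}\{y_i\})<2\theta M .$$

PROOF. (i) Put $E=C\cap(c+rU)$. If $\overline{\operatorname{co}}(E\cup(C\setminus S))$ were all of $C$, Lemma 2.4 would give

$$\operatorname{diam}S(g,\theta a)\le2r+2\theta M<3r$$

for small $\theta$. So this closed convex set is a proper subset of $C$, and some slice is disjoint from it. That slice lies in $S$ and misses $E$.

(ii) Let $\Lambda$ be the union of the sets $S(g',\theta'a')$, taken over all slices $S(g',a')\subset S$ at distance at least $r$ from $c$. By (i), $\Lambda$ meets every slice contained in $S$. Hence every slice of $C$ meets $\Lambda\cup(C\setminus S)$, and the closed convex hull of this union is $C$. Now apply Lemma 2.4 to $E=\operatorname{co}\Lambda$. ∎

## 3. Ruled sets and hyperboloids in a Banach space.

We first build a bush in a thick set and move its nodes in the direction $v$, so that $f$ separates its branches. It will matter that the constant $r/2$ below does not depend on $S$ or $I$.

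PROPOSITION 3.1. *Let $C$ be $r$-thick, $S$ a slice of $C$, and $I$ a compact interval of length $|I|>0$. There is a non-empty closed convex set*

$$K\subset\overline{Q(S)+Iv}$$

*such that every $u\in\tilde K$ with $\operatorname{dist}(u,X)<r/2$ is split in $K$. In particular, $K$ is $f$-ruled and $f(K)\subset I$.*

PROOF. Let $(c_n)_{n\ge1}$ be dense in $C$, and let $M=\operatorname{diam}C$. We construct a finitely branching tree. A node $s$ of level $n$ carries

- a slice $S_s=S(g_s,a_s)$ of $C$,
- a point $y_s\in S(g_s,2^{-n}a_s)$,
- a nondegenerate compact interval $I_s$ of length at most $2^{-n}|I|$.

The root has level $0$ and carries $S$, any point of $S$, and $I$.

Given $s$ of level $n$, apply Lemma 2.5(ii) with $c=c_{n+1}$, $\theta=2^{-n}$ and $\theta'=2^{-n-1}$. This yields finitely many successors $s'$ of $s$ and convex weights $\lambda_{s'}$ with

$$S_{s'}\subset S_s,\qquad \operatorname{dist}(c_{n+1},S_{s'})\ge r,\qquad \Bigl\|y_s-\sum_{s'}\lambda_{s'}y_{s'}\Bigr\|\le 2^{1-n}M. \tag{3.1}$$

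Give these successors pairwise disjoint subintervals $I_{s'}\subset I_s$ of admissible length. The intervals of any one level are then pairwise disjoint.

Choose $t_s\in I_s$, and define

$$p_s^0=Qy_s+t_sv,\qquad p_s^{m+1}=\sum_{s'}\lambda_{s'}p_{s'}^m .$$

Induction on $m$ shows that, for every node $s$ of level $n$,

$$p_s^m\in Q(S_s)+I_sv,\qquad \|p_s^{m+1}-p_s^m\|\le2^{-n-m}\bigl(2\|Q\|M+|I|\,\|v\|\bigr).$$

Hence $p_s=\lim_mp_s^m$ exists, and $p_s=\sum_{s'}\lambda_{s'}p_{s'}$.

Let $K_s$ be the closed convex hull of the points attached in this way to $s$ and to all its descendants. Let $K$ be the set belonging to the root. Then $K_s\subset\overline{Q(S_s)+I_sv}$, and weak\* compactness gives, for every $n$,

$$\tilde K=\operatorname{co}\bigcup_{s\text{ of level }n}\tilde K_s,\qquad \tilde K_s\subset Q(\tilde S_s)+I_sv. \tag{3.2}$$

In particular $f(\tilde K_s)\subset I_s$.

Suppose that $u\in\tilde K$ is not split in $K$. By Lemma 2.3, for each $n$ there is a node $s_n$ of level $n$ with $u\in\tilde K_{s_n}$. Since $f(u)\in I_{s_n}$ for all $n$, these nodes form a branch. By (3.2), the weak\* compact sets $\tilde S_{s_n}\cap(u+\mathbb Rv)$ are non-empty. They decrease, so they have a common point $w$.

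By (3.1) and (2.1), $\|w-c_n\|\ge r$ for every $n$, so that $\operatorname{dist}(w,C)\ge r$. Since $w\in\tilde C$, another use of (2.1) gives, for every $x\in X$,

$$r\le\|w-x\|+\operatorname{dist}(x,C)\le2\|w-x\|.$$

As $u-w\in X$, we conclude that $\operatorname{dist}(u,X)=\operatorname{dist}(w,X)\ge r/2$. ∎

THEOREM 3.1. *If $X$ fails the RNP, it has an equivalent norm whose unit ball is $f$-ruled. If $X$ is also separable, this norm can be taken Gâteaux differentiable away from the origin.*

PROOF. Take an $r$-thick set $C$, and let $K$ be given by Proposition 3.1 with $S=C$ and $I=[1,2]$. Put

$$L=\overline{\operatorname{co}}(K\cup-K),\qquad U'=\overline{L+\tfrac r4U}.$$

Then $U'$ is the unit ball of an equivalent norm, and $\tilde U'=\tilde L+\frac r4\tilde U$.

Let $x\in U'$, and write $x=u+b$ with $u\in\tilde L$ and $\|b\|\le r/4$. Then $\operatorname{dist}(u,X)\le r/4$. If $u\in\tilde K\cup-\tilde K$, then $u$ is split in $L$ by Proposition 3.1. Otherwise it is split in $L$ by Lemma 2.3, because $f(\tilde K)\subset[1,2]$. In either case the same vector $z$ splits $x$ in $U'$.

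If $X$ is separable, start from an equivalent norm whose dual norm is strictly convex [9, Chapter II]. The new dual norm is $\sup_K|x^*|+\frac r4\|x^*\|$, which is again strictly convex. Therefore the new norm is Gâteaux differentiable away from the origin. ∎

The preceding proof needs the ball to be small compared with $K$. To approximate a given set $D$ we should like to add a small copy of $K$ to $D$. However, a point of $\tilde D$ may then cancel a point of $\tilde K$ modulo $X$. We avoid this by covering $D$ with countably many almost compact pieces and adding a different set $K_n$ to each.

THEOREM 3.2. *Let $X$ be separable and fail the RNP. Let $D\subset X$ be non-empty, closed, bounded and convex, and let $\eta>0$. There is an $f$-ruled set $D'$ within Hausdorff distance $\eta$ of $D$, which is symmetric if $D$ is.*

*In particular, every equivalent norm on $X$ is a limit, uniformly on bounded sets, of equivalent norms with $f$-ruled unit balls.*

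PROOF. By (A) and a dilation, there is an $r$-thick set $C$, for some $r>0$, with $\|Q\|\operatorname{diam}C\le\eta/2$. Put $h=\eta/(4\|v\|)$.

*Step 1: the pieces.* For each integer $j$ put

$$D^j=\overline{Q\bigl(\{x\in D\mid |f(x)-jh|\le h\}\bigr)}+jhv .$$

Here and below, empty sets are discarded. There remain finitely many closed convex sets $D^j$, and $f=jh$ on $D^j$. Their union is within Hausdorff distance $\eta/4$ of $D$.

In a separable space a closed convex set is a countable intersection of closed half-spaces. Hence there is a sequence $(g_i)$ in $X^*$ such that, for all $j$,

$$D^j=\{x\in X\mid g_i(x)\le\sup\nolimits_{D^j}g_i\ \text{ for all }i\}. \tag{3.3}$$

Let $Y_1\subset Y_2\subset\cdots$ be finite dimensional subspaces with dense union, and put

$$D^j_n=\{x\in D^j\mid\operatorname{dist}(x,Y_n)\le r/4\}.$$

These sets are closed and convex, and $D^j=\bigcup_nD_n^j$. Each is contained in the sum of a compact subset of $Y_n$ and $\frac r4U$. Therefore

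$$\operatorname{dist}(b,X)\le r/4\qquad\text{for all }b\in\tilde D^j_n. \tag{3.4}$$

*Step 2: the sets $K_n$.* For each $n\geq1$ there is a slice $S_n$ of $C$ on which $g_1\circ Q,\dots,g_n\circ Q$ oscillate by less than $1/n$. To see this, let $T:X\to\mathbb R^n$ have these functionals as coordinates, and let $e$ be a point of $\overline{T(C)}$ of largest Euclidean norm. On the slice defined by $\langle T(\cdot),e\rangle$ and $a$ we have $|Tx-e|^2<2a$, so it suffices to take $a$ small.

Apply Proposition 3.1 to $S_n$ and the interval

$$I_n=\Bigl[\frac h{2n+2},\ \frac h{2n+1}\Bigr].$$

Translate the resulting set by $-Qy_n$, for some $y_n\in S_n$, and call the translate $K_n$. Then

$$f(K_n)\subset I_n,\qquad K_n\subset\tfrac{3\eta}4U,\qquad \lim_{n\to\infty}\ \sup\nolimits_{K_n}|g_i|=0\quad\text{for each }i. \tag{3.5}$$

Every point of $\tilde K_n$ at distance less than $r/2$ from $X$ is still split in $K_n$.

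*Step 3: the set $D'$.* Define

$$D'=\overline{\operatorname{co}}\ \bigcup_{j,n}\bigl[(D^j_n+K_n)\cup(D^j_n-K_n)\bigr].$$

If $x\in D^j$, then $x\in D_n^j$ for some $n$. For any $k\in K_n$ we then have $x\pm k\in D'$ and $f(k)\ne0$. Thus

$$\text{every point of }D^j\text{ belongs to }D'\text{ and is split in }D'. \tag{3.6}$$

By (3.5) and (3.6), $D'$ is within Hausdorff distance $\eta$ of $D$. If $D$ is symmetric, then $D_n^{-j}=-D_n^j$, so $D'$ is symmetric.

Suppose that some $x\in D'$ is not split in $D'$. For $N\ge1$, let $R^j_N$ be the closed convex hull of all the sets $D^j_n+K_n$ and $D^j_n-K_n$ with $n\ge N$. Then $\tilde D'$ is the convex hull of the finitely many weak\* compact convex sets

$$\tilde D^j_n+\tilde K_n,\qquad \tilde D^j_n-\tilde K_n\quad(n<N),\qquad \tilde R^j_N .$$

Their images under $f$ lie respectively in the pairwise disjoint intervals

$$jh+I_n,\qquad jh-I_n\quad(n<N),\qquad jh+\Bigl[-\frac h{2N+1},\ \frac h{2N+1}\Bigr].$$

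By Lemma 2.3, $x$ lies in one of these sets.

It cannot be of the form $b\pm k$ with $b\in\tilde D^j_n$ and $k\in\tilde K_n$. Indeed, (3.4) would give $\operatorname{dist}(k,X)\le r/4$. Then $k$ would be split in $K_n$, and hence $x$ would be split in $D'$.

So $x\in\tilde R^j_N$ for some $j$. This $j$ does not depend on $N$, since $|f(x)-jh|\le h/3$. Consequently, for all $i$ and $N$,

$$g_i(x)\le\sup\nolimits_{D^j}g_i+\sup_{n\ge N}\ \sup\nolimits_{K_n}|g_i| .$$

Let $N\to\infty$. By (3.5) and (3.3) we get $x\in D^j$, which contradicts (3.6). Hence $D'$ is $f$-ruled.

Finally, take $D=U$ and $\eta<1$. Comparison of support functions gives $(1-\eta)U\subset D'\subset(1+\eta)U$, which proves the last assertion. ∎

We now turn to the sets (1.1).

THEOREM 3.3. *Suppose that the unit ball $U$ is $f$-ruled and that $0<\varepsilon\|f\|^2<1$. Put $q(x)=\|x\|^2-\varepsilon f(x)^2$ and $A=\{x\mid q(x)\le1\}$.*

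(i) *$A$ is symmetric and weakly closed, its sections by the hyperplanes $f=t$ are convex, and*

$$U\subset A\subset(1-\varepsilon\|f\|^2)^{-1/2}\,U.$$

*It is the image of $U$ under an analytic diffeomorphism of a neighborhood of $U$ onto $X$.*

(ii) *Every $x\in A$ is the midpoint of two interior points of $A$, which may be taken arbitrarily close to $x$. Consequently*

$$P(A,x)=X\qquad\text{for all }x\in A .$$

(iii) *At every boundary point $x$ of $A$, the cone $LC(A,x)$ is convex and different from $X$. It is a half-space if the norm is Gâteaux differentiable at $x$.*

PROOF. (i) The set $A$ is given by $\|x\|\le(1+\varepsilon f(x)^2)^{1/2}$. The left side is weakly lower semicontinuous and the right side is weakly continuous, so $A$ is weakly closed. The symmetry, the convexity of the sections and the inclusions are immediate.

The map $x\mapsto(1-\varepsilon f(x)^2)^{-1/2}x$ takes the slab $\{\varepsilon f^2<1\}$ onto $X$, with inverse $y\mapsto(1+\varepsilon f(y)^2)^{-1/2}y$. It takes $U$ onto $A$.

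(ii) If $q(x)<1$, then $x$ is itself an interior point. So let $q(x)=1$, and put $\rho=\|x\|$. Apply Lemma 2.2 to $x$ in the $f$-ruled set $\rho U$, obtaining $m_k$, $z_k$ and $\zeta\neq0$. Note that $\|z_k\|\le\rho$. Put

$$\sigma=\varepsilon f(x)\zeta,\qquad w_k=\sigma x+z_k .$$

Let $0<|t|\le(1+|\sigma|)^{-1}$, so that $|t|\le1+t\sigma$. Then $(1+t\sigma)m_k+tz_k$ is a combination of $m_k+z_k$ and $m_k-z_k$ with nonnegative coefficients of sum $1+t\sigma$. Since $m_k\to x$, it follows that

$$\limsup_k\|x+tw_k\|\le(1+t\sigma)\rho,\qquad f(x+tw_k)\to(1+t\sigma)f(x)+t\zeta .$$

Using $\rho^2-\varepsilon f(x)^2=1$, we obtain

$$\begin{aligned}\limsup_kq(x+tw_k)&\le(1+t\sigma)^2-2t\sigma(1+t\sigma)-\varepsilon t^2\zeta^2\\&=1-t^2(\sigma^2+\varepsilon\zeta^2)<1 .\end{aligned}$$

This holds for both signs of $t$, and $(w_k)$ is bounded. Given an open neighborhood $N$ of $x$, choose first $t$ small and then $k$ large. Both points $x\pm tw_k$ then lie in $N\cap\operatorname{int}A$. Hence $x$ is an interior point of $\operatorname{co}(A\cap N)$, and the cone generated by $\operatorname{co}(A\cap N)-x$ is $X$.

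(iii) At a boundary point we have $q(x)=1$. The function $q$ is locally Lipschitz, and its one-sided directional derivative $q'(x;\cdot)$ is continuous and sublinear, with $q'(x;\pm x)=\pm2$.

The Lipschitz property gives $q'(x;y)\le0$ for all $y\in LC(A,x)$. Conversely, let $q'(x;y)\le0$ and $\tau>0$. Then $q'(x;y-\tau x)<0$, so $y-\tau x\in LC(A,x)$. Letting $\tau\to0$, we find

$$LC(A,x)=\{y\mid q'(x;y)\le0\}.$$

This cone is convex and does not contain $x$. If the norm is Gâteaux differentiable at $x$, then $q'(x;\cdot)$ is linear. ∎

THEOREM 3.4. *Let $X$ be a real Banach space and $f\in X^*$ a nonzero functional. The following are equivalent.*

(a) *$X$ has the RNP.*

(b) *Every non-empty closed bounded set $A\subset X$ has a point $x$ with $P(A,x)\ne X$.*

(c) *For every equivalent norm, at least one of the sets $A_\varepsilon$ in (1.1) has a point $x$ with $P(A_\varepsilon,x)\neq X$.*

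(d) *Every closed bounded subset of $X$ which is pseudoconvex at each of its points is connected.*

*If $X$ is separable and fails the RNP, then the unit ball of every equivalent norm is a Hausdorff limit of weakly closed bounded sets $A$ with $P(A,x)=X$ for all $x\in A$.*

PROOF. Condition (a) implies (b) by (B), with $\varphi=0$, and Lemma 2.1. Clearly (b) implies (c).

Assume (a), and let $A$ be closed, bounded and pseudoconvex at each of its points. Suppose that $A$ is the union of two disjoint non-empty closed sets $A'$ and $A''$. By (B), some $x^*$ has a unique maximum point on each of the three sets $A'$, $A''$ and $A$. The maximum points $x'\in A'$ and $x''\in A''$ are local maximum points on $A$. By Lemma 2.1 and pseudoconvexity, both are global maximum points on $A$. Thus $x'=x''$, which is impossible. So (d) holds.

If (a) fails, Theorems 3.1 and 3.3 show that (c) fails. The union of two distant translates of one of the resulting sets $A_\varepsilon$ is disconnected. Its local closed convex cone is $X$ at every point, so it is pseudoconvex everywhere. Hence (d) fails too.

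The last assertion follows from Theorems 3.2 and 3.3. ∎

## 4. Applications to convex maximization and norm attainment.

PROPOSITION 4.1. *Let $K$ be $f$-ruled and let $\psi:K\to\mathbb R$ be convex and lower semicontinuous. Then $\varphi=f^2+\psi$ has no local maximum on $K$.*

PROOF. Let $x\in K$, and take $m_k$, $z_k$, $\zeta$ from Lemma 2.2. For $0<t\le1$ the points $m_k\pm tz_k$ belong to $K$, and

$$\tfrac12\bigl[\varphi(m_k+tz_k)+\varphi(m_k-tz_k)\bigr]\ge\varphi(m_k)+t^2f(z_k)^2 .$$

The lower limit of the right side is at least $\varphi(x)+t^2\zeta^2$. Since $(z_k)$ is bounded and $t$ is arbitrarily small, $\varphi$ exceeds $\varphi(x)$ in every neighborhood of $x$. ∎

THEOREM 4.1. *Let $C$ be a non-empty closed bounded convex set on which $f\in X^*$ is not constant. The following are equivalent.*

(a) *$C$ has the RNP.*

(b) *For every non-empty closed convex $K\subset C$, some function $f^2+x^*$ with $x^*\in X^*$ attains its maximum over $K$.*

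(c) *For every non-empty closed convex $K\subset C$, there is a lower semicontinuous convex $\psi:K\to\mathbb R$ such that $f^2+\psi$ has a local maximum on $K$.*

PROOF. Condition (a) implies (b) by (B), and (b) implies (c). By Proposition 4.1, it remains to find an $f$-ruled subset of $C$ when (a) fails.

Since $f$ is not constant on $C$, we may translate $C$ and choose $v$ so that $f(v)=1$ and $[-\beta,\beta]v\subset C$ for some $\beta>0$. By (A) and Proposition 3.1, there is an $f$-ruled set $K_0\subset\overline{Q(C)+[0,1]v}$.

Put $R=1+\sup_C|f|$ and $\lambda=\beta/(\beta+R)$. For $x\in C$ and $t\in[0,1]$,

$$\lambda(Qx+tv)=\lambda x+\lambda(t-f(x))v\in\lambda C+(1-\lambda)[-\beta,\beta]v\subset C.$$

Hence $\lambda K_0$ is an $f$-ruled subset of $C$. ∎

THEOREM 4.2. *Let $f\in X^*$ be nonzero. The space $X$ fails the RNP if and only if it has an equivalent norm for which every line $x^*+\mathbb Rf$ contains at most countably many norm attaining functionals. If $X$ is separable and fails the RNP, these norms are dense among all equivalent norms.*

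PROOF. Suppose that $U$ is $f$-ruled and that $x^*$ attains its norm at $x\in U$. Choose $z$ with $x\pm z\in\tilde U$ and $f(z)\neq0$. From $x^*(x\pm z)\le x^*(x)$ we get $x^*(z)=0$. Therefore

$$\|x^*+tf\|\ge\|x^*\|+tf(x)+|t|\,|f(z)|\qquad\text{for all real }t. \tag{4.1}$$

Thus the dual norm is not differentiable in the direction $f$ at any norm attaining functional. A convex function on a line has at most countably many points of non-differentiability. Theorems 3.1 and 3.2 now give the existence and the density of the required norms.

Conversely, let $X$ have the RNP. By (B), the norm attaining functionals of any equivalent norm form a residual set. Write $X^*=Z\oplus\mathbb Rf$ with $Z$ closed. By the Kuratowski–Ulam theorem, they form a residual, hence uncountable, subset of some line parallel to $f$. ∎

## 5. Examples and earlier results.

In a Hilbert space the inequality in (1.1) describes an ellipsoid. It describes a hyperboloid only when $\varepsilon\|f\|^2>1$, and then the set is unbounded. In the first two examples, a classical norm gives a bounded set with the saddle behavior of a hyperboloid.

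EXAMPLE 1. Let $X=c_0$ and $f(x)=\sum_{n\geq1}2^{-n}x_n$. Each $x\in U$ is split by $z=e_n/2$ for large $n$. Hence, for $0<\varepsilon<1$, no nonzero functional has a local maximum on the bounded set

$$\Bigl\{x\in c_0\ \Big|\ \sup_nx_n^2-\varepsilon\Bigl(\sum_n2^{-n}x_n\Bigr)^2\le1\Bigr\}.$$

EXAMPLE 2. Let $X=L^1[0,1]$ and $f(x)=\int_0^1tx(t)\,dt$. Given $x\neq0$, choose sets $E_1,E_2$ on whose union $x$ has constant sign, with $E_1$ entirely to the left of $E_2$ and $\int_{E_1}|x|=\int_{E_2}|x|>0$. Then $z=x(1_{E_1}-1_{E_2})$ satisfies $\|x\pm z\|=\|x\|$ and $f(z)\ne0$. So the usual unit ball is $f$-ruled.

EXAMPLE 3. The quadratic term cannot be replaced by $|f|$. In any Banach space, for $0<\varepsilon\|f\|<1$, the set $\{\|x\|-\varepsilon|f(x)|\le1\}$ is the union of the two different convex bodies

$$D_\pm=\{x\mid\|x\|\mp\varepsilon f(x)\le1\}.$$

The functionals with $\sup_{D_+}x^*>\sup_{D_-}x^*$ form a non-empty open set. By [3], one of them attains its maximum on $D_+$, and hence on the union.

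We close by comparing our results with earlier ones.

**Closed bounded sets.** Huff and Morris [12] characterized the RNP by the existence of extreme points in closed bounded sets, and also by their support functionals. Bourgain [7] showed that it suffices to look for extreme points in weakly closed bounded sets. These statements are global and do not decide (Q): at an isolated point, for instance, the cone $P$ is $\{0\}$, whatever the global shape of the set. Theorem 3.3(ii) excludes extreme points and support points even locally, and does so for a weakly closed set.

A local effect of this kind was known in complex spaces. By the maximum principle, a bounded closed holomorphic disc has no local support point within its closed affine span. Such discs require the failure of the *analytic* RNP; see Aurich [2] and Ghoussoub and Maurey [10]. They are therefore not available in $L^1$.

**Extreme points of the bidual ball.** When the RNP fails, there are closed bounded convex sets $K$ such that $\tilde K$ has no extreme point in $X$. This goes back to Bourgain [7], and quantitative forms are due to Schachermayer, Sersouri and Werner [14]. Aliaga et al. [1, Theorem 5.4] recently obtained an equivalent norm whose ball has not even an almost preserved extreme point. The nested slices, the averaging of the bush and the addition of a small ball in Section 3 all come from this line of work.

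In those results the direction which witnesses non-extremality is not controlled. Our intervals $I_s$ make one prescribed functional detect such a direction at every point, which is what permits a perturbation of rank one. Theorem 3.2 adds the approximation of an arbitrary norm. In particular, in a separable space without the RNP, the norms for which $\tilde U$ has no extreme point in $X$ are dense. We have not found either statement in the literature.

**Norm attainment.** Bourgain's converse [6] of the perturbation theorems for the RNP concerns operators with infinite dimensional range. The Bourgain–Stegall theorem (see [8]) says that the support functionals of a separable non-dentable closed bounded convex set form a set of first category. Theorem 4.1 needs only the function $f^2$, and it rules out local maxima under all lower semicontinuous convex perturbations. Theorem 4.2 gives, for suitable norms, countability on every line in a prescribed direction.

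Inequality (4.1) also shows that no nonzero multiple $g$ of $f$ satisfies $\|x^*+tg\|\le\sqrt{1+t^2}$ for all $t$ at a norm attaining $x^*$ of norm one. This is the condition used by Kadets, López, Martín and Werner [13] for norm attaining operators of rank two. We exclude it only in the one direction $f$.

**The two local cones.** The closing remark of [16] exhibits one point at which $\overline{\operatorname{co}}\,LC(A,x)$ is strictly smaller than $P(A,x)$. For the sets of Theorem 3.3, the first cone is proper and the second is $X$ at every boundary point. Sets which are everywhere pseudoconvex with respect to the first cone were studied by Borwein [4]. Theorem 3.4(d) shows that, for Tagawa's cone, such bounded closed sets can be disconnected precisely when the RNP fails.

REMARK. Separability is assumed only for the approximation and smoothness assertions. We do not know whether Theorem 3.2 holds in every non-separable space without the RNP.
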